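# The Exact Step-Size Limit of Off-Policy Tabular TD-Learning Along a Trajectory, and How to Remove It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal-difference (TD) learning with a lookup table is usually regarded as safe, because its mean update matrix is Schur for every step-size $\alpha\in(0,1)$, on-policy or off-policy. We show that this guarantee fails along a single trajectory, and we find exactly where. Suppose that the TD target is weighted by importance ratios in $[\ell,\sigma]$, and put
$$\alpha^*=\frac{(1-\gamma)(\sigma-\ell)}{\gamma\sigma(\sigma-1)(1-\gamma\ell)} .$$
Below $\alpha^*$ the algorithm is stable on every finite irreducible chain, whatever its size or mixing time. Above $\alpha^*$ it diverges exponentially, with probability one, on some chain. We then show that delaying each table entry by one visit restores the whole range $(0,1)$ and removes the Markovian bias exactly. For the delayed algorithm we prove finite-time bounds on the final and averaged iterates, and the latter bound has no constant error term.

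**Keywords:** Reinforcement learning, TD-learning, importance sampling, Markovian observations, Schur stability

## 1. Introduction

Temporal-difference (TD) learning [2] is the standard incremental method for evaluating a policy, and importance sampling lets it use data generated by another policy [3]. Its well-known divergence examples rely on function approximation [4]. For a lookup table, Lee and Kim [1] observed that the mean recursion is Schur stable for all $\alpha\in(0,1)$. From this they derived finite-time bounds under i.i.d. observations, with a step-size that needs no knowledge of the environment. They also indicated that the approach should carry over to off-policy learning and to Markovian observations. Together, these extensions would say that an online agent with a table may use any step-size in $(0,1)$.

In this paper, we show that the two extensions cannot be combined, and we determine what is true instead. With importance-weighted targets, the limit of the step-sizes that are safe along a trajectory in every environment is $\alpha^*$ (Theorem 1). For example, let $\gamma=0.99$ and let all ratios lie in $[0.9,1.1]$. With i.i.d. observations, the algorithm is mean-square stable for every $\alpha\in(0,1)$. Along a trajectory, it can diverge almost surely for every $\alpha\ge0.17$. The example has no state distribution shift, and its chain mixes quickly.

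The cause is a selection effect. When the agent reads the value of a state, the latest update of that value came from the action by which the agent left it, and this action need not be typical of the behavior policy. All earlier updates belong to completed excursions, which are typical. Withholding the latest update of each state therefore makes the algorithm stable, and exactly unbiased in steady state, for every $\alpha\in(0,1)$ (Theorem 2). The averaged iterate then converges to the true value function at a constant step-size (Theorem 3).

Our results concern tabular one-step methods. Theorem 1 is exact for first-moment and almost-sure stability. We do not settle the single value $\alpha=\alpha^*$, or the mean-square threshold of the undelayed algorithm.

## 2. Related works

Convergence of tabular methods with diminishing step-sizes is classical [5]. For Markovian observations, [6] bounded the moments of linear stochastic approximation under a small constant step-size, and [7] obtained finite-sample bounds for off-policy tabular methods. In both works, the admissible step-size depends on the mixing time. The work [8] represented TD-learning as a Markov jump linear system and derived exact moment recursions. The work [9] showed that Markovian observations generally leave a bias of order $\alpha$, which averaging does not remove. More recently, [10] obtained near-minimax last-iterate rates for asynchronous TD-learning in terms of hitting times, and [11] studied universal step-sizes for linear TD-learning with i.i.d. samples. The two usual placements of the importance ratio were compared in [12].

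Several of our tools come from earlier work. The lifted recursion in Section 4 is a special case of the jump-system construction used in [8]. The divergence proof follows the weak-disorder argument for multiplicative cascades [13] and its connection with sparse random matrix products [14]. Last-visit decompositions and Kac's formula are standard [15], and reverse-time hitting arguments for TD-learning appear in [10]. To our knowledge, the threshold, the inequality that certifies it, and the exact removal of the bias by a one-visit delay are new.

## 3. Preliminaries

### 3.1 Notation

We write $e_s$ for a standard basis vector and $\mathbf 1$ for the all-ones vector. The norm $\|\cdot\|_\infty$ is the maximum norm or its induced matrix norm, and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. A matrix is Schur if its spectral radius is less than one. Inequalities between arrays are entrywise.

### 3.2 Markov decision problem

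Consider a Markov decision problem (MDP) with finite state and action spaces, transition law $P(s'|s,a)$, reward $r(s,a,s')$, and discount factor $\gamma\in(0,1)$. A target policy $\pi$ and a strictly positive behavior policy $b$ induce state transition matrices $P^\pi$ and $P^b$. The value function solves $V^\pi=R^\pi+\gamma P^\pi V^\pi$, where $R^\pi$ is the expected reward under $\pi$. The importance ratio is $\rho(s,a)=\pi(a|s)/b(a|s)$.

### 3.3 Off-policy TD-learning

> **Algorithm 1 (off-policy TD-learning along a trajectory).** For $k=0,1,\ldots$:
> 1. Draw $a_k\sim b(\cdot|s_k)$ and $s_{k+1}\sim P(\cdot|s_k,a_k)$. Set $\rho_k=\rho(s_k,a_k)$ and $r_{k+1}=r(s_k,a_k,s_{k+1})$.
> 2. Set $V_{k+1}(s_k)=(1-\alpha)V_k(s_k)+\alpha\rho_k\{r_{k+1}+\gamma V_k(s_{k+1})\}$, and keep the other entries.

The following assumption is in force throughout.

**Assumption 1.**
1. The step-size satisfies $\alpha\in(0,1)$.
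2. $P^b$ is irreducible with stationary distribution $d$, and $s_0\sim d$.
3. $\ell\le\rho(s,a)\le\sigma$ for all $(s,a)$, where $0\le\ell<1<\sigma$.
4. $|r|\le1$ and $\|V_0\|_\infty\le1$.

Let $d_{\min}=\min_s d(s)$ and $\chi^2=\max_s\operatorname{Var}(\rho_k|s_k=s)$. Since $\mathbb E[\rho_k|s_k]=1$, we have $\chi^2\le(\sigma-1)(1-\ell)$.

## 4. Linear System Model of Off-Policy TD-learning

Algorithm 1 is the linear system
$$V_{k+1}=A_kV_k+\alpha\rho_kr_{k+1}e_{s_k},\qquad A_k=I-\alpha e_{s_k}e_{s_k}^\top+\alpha\gamma\rho_ke_{s_k}e_{s_{k+1}}^\top. \tag{1}$$
Every $A_k$ is nonnegative. Its mean is $A=I+\alpha D(\gamma P^\pi-I)$ with $D=\operatorname{diag}(d)$, which is the Schur matrix of [1]. Put $\Phi_k=A_{k-1}\cdots A_0$ and $x_k=\Phi_k\mathbf 1$, so that $\|\Phi_k\|_\infty=\|x_k\|_\infty$.

For comparison, we first treat the i.i.d. model of [1], in which each transition starts from a fresh draw from $d$. Define
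$$\kappa_p=\max_s\mathbb E[(1-\alpha+\alpha\gamma\rho_k)^p\,|\,s_k=s].$$
Then $\kappa_1=1-\alpha(1-\gamma)<1$ and $\kappa_2=\kappa_1^2+\alpha^2\gamma^2\chi^2$. Hence
$$\kappa_2<1\iff\alpha<\frac{2(1-\gamma)}{(1-\gamma)^2+\gamma^2\chi^2}. \tag{2}$$

**Lemma 1.** In the i.i.d. model, if $p\in\{1,2\}$ and $\kappa_p<1$, then $\max_y\mathbb E[x_k(y)^p]\le(1-d_{\min}(1-\kappa_p))^k$.

*Proof.* Denote the left side by $m_k$. The next transition is independent of $x_k$. Conditioning on it and applying Minkowski's inequality gives $\mathbb E[x_{k+1}(y)^p]\le(1-d(y))m_k+d(y)\kappa_pm_k$. ∎

Along a trajectory, the table is correlated with the current state, so we track both. The array $M_k(s,y)=\mathbb E[x_k(y)\,1\{s_k=s\}]$ satisfies $M_{k+1}=\mathcal BM_k$, where
$$(\mathcal BM)(z,y)=\sum_{s\ne y}P^b(s,z)M(s,y)+(1-\alpha)P^b(y,z)M(y,y)+\alpha\gamma P^\pi(y,z)M(y,z). \tag{3}$$
First-moment stability is thus decided by the nonnegative matrix $\mathcal B$.

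## 5. Exact Stability Threshold

**Theorem 1.** Let
$$\alpha^*=\frac{(1-\gamma)(\sigma-\ell)}{\gamma\sigma(\sigma-1)(1-\gamma\ell)}.$$

1. If $\alpha<\alpha^*$, then $\mathcal B$ is Schur for every problem satisfying Assumption 1. Consequently, $\Phi_k\to0$ exponentially in mean and almost surely, and $\sup_k\mathbb E\|V_k\|_\infty<\infty$.
2. If $\alpha^*<\alpha<1$, there is a two-action problem satisfying Assumption 1, with zero rewards and aperiodic $P^b$, such that Algorithm 1 started at $V_0=\mathbf 1$ satisfies
$$\lim_{k\to\infty}\frac1k\log\|V_k\|_\infty>0\quad\text{almost surely.}$$

For $\ell=0$, which covers deterministic target policies, the threshold is $(1-\gamma)/(\gamma(\sigma-1))$.

Put $\beta=(1-\ell)/(\sigma-\ell)$ and $\theta=\alpha\gamma\sigma$. Then $\beta\sigma+(1-\beta)\ell=1$, and direct expansion gives
$$\alpha^*=\frac{1-\gamma}{\gamma\sigma\,[\,1-\gamma+\beta(\gamma\sigma-1)\,]}. \tag{4}$$
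In particular, $\alpha^*<1$ exactly when $\gamma\sigma>1$, and $\alpha^*=1$ when $\gamma\sigma=1$.

### 5.1 Stability below the threshold

The certificate is a sum of $q$-th powers over the edges of the chain, weighted by the stationary flow. The exponent $q$ is tuned to the step-size through the following local inequality.

**Lemma 2.** Suppose that $\gamma\sigma\ge1$ and $\alpha<\alpha^*$. There exist $q>2$ and $c>0$ with the following property. Let $(p_z)$ be a probability vector, let $t_z\in[\ell,\sigma]$ satisfy $\sum_zp_zt_z=1$, and let $f_z\ge0$. If $f_y\le\gamma\sum_zp_zt_zf_z$ for an index $y$, then
$$\sum_{z\ne y}p_z\Big[f_z^q-\big((1-\alpha)f_y+\alpha\gamma t_zf_z\big)^q\Big]\ge c\,f_y^q .$$

The proof is in Appendix A.

*Proof of Theorem 1, part 1.* If $\gamma\sigma<1$, enlarge $\sigma$ to $1/\gamma$, for which $\alpha^*=1$. We may therefore assume $\gamma\sigma\ge1$, and then (4) gives $\theta<1$.

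Suppose that $\mathcal B$ is not Schur. By the Perron–Frobenius theorem, some nonzero $M\ge0$ satisfies $M\le\mathcal BM$. Put $m(s,y)=M(s,y)/d(s)$. Whenever $P^b(y,z)>0$, put
$$t(y,z)=\frac{P^\pi(y,z)}{P^b(y,z)}\in[\ell,\sigma],\qquad g(y,z)=(1-\alpha)m(y,y)+\alpha\gamma\,t(y,z)\,m(y,z).$$
The weights $d(s)P^b(s,z)/d(z)$ sum to one over $s$. Thus (3) and Jensen's inequality give, for every $q\ge1$,
$$d(z)m(z,y)^q\le\sum_{s\ne y}d(s)P^b(s,z)m(s,y)^q+d(y)P^b(y,z)g(y,z)^q. \tag{5}$$

First take $q=1$ and sum (5) over all $z$. After cancellation, we obtain
$$m(y,y)\le\gamma\sum_zP^b(y,z)\,t(y,z)\,m(y,z). \tag{6}$$
Next take $q$ from Lemma 2 and sum (5) over $z\ne y$. This yields
$$\sum_{s\ne y}d(s)P^b(s,y)m(s,y)^q\le\sum_{z\ne y}d(y)P^b(y,z)g(y,z)^q .$$
Summing over $y$ and relabeling the left side gives
$$\sum_yd(y)\sum_{z\ne y}P^b(y,z)\big[m(y,z)^q-g(y,z)^q\big]\le0. \tag{7}$$

By (6) and Lemma 2, each inner sum is at least $c\,m(y,y)^q$. Hence $m(y,y)=0$ for all $y$. Now $g(y,z)\le\theta m(y,z)$ with $\theta<1$, so (7) forces $m(y,z)=g(y,z)=0$ whenever $P^b(y,z)>0$. It follows that
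$$M(z,y)\le\sum_{s\ne y}M(s,y)P^b(s,z).$$
By irreducibility, $P^b$ with row $y$ set to zero is Schur. Therefore $M=0$, a contradiction.

We conclude that $\mathbb E[\|\Phi_k\|_\infty|s_0]$ decays geometrically. Almost-sure decay follows from Markov's inequality and the Borel–Cantelli lemma. The input in (1) is bounded, so unrolling (1) and using the Markov property bounds $\mathbb E\|V_k\|_\infty$ by a convergent geometric series. ∎

### 5.2 Divergence above the threshold

Growth of the mean does not by itself imply growth of typical paths. To pass from one to the other, we use a branching process.

**Lemma 3.** Let $0<\theta\le1$, and let $\xi\in(0,1)$ be a random variable with $\theta+\mathbb E\xi>1$. Start with one particle of mass one. Repeatedly choose a particle uniformly at random and, if its mass is $m$, replace it by two particles of masses $\theta m$ and $\xi m$, using an independent copy of $\xi$. Let $Z_j$ be the total mass when there are $j$ particles. Then $\mathbb E\log Z_j\to\infty$.

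The proof is in Appendix B.

*Proof of Theorem 1, part 2.*

**Step 1: the MDP.** Take $n\ge2$ states and zero rewards. The action *stay* keeps the state, and the action *move* goes to a uniformly chosen other state. Let $b(\text{move}|s)=\beta$ and $\pi(\text{move}|s)=\beta\sigma$. The ratios of *move* and *stay* are then $\sigma$ and $\ell$.

A sojourn at $s$ consists of $G-1$ stays followed by a move to some $s'$, where $G\ge1$ is geometric with parameter $\beta$. Its total effect is
$$V(s)\leftarrow\xi V(s)+\theta V(s'),\qquad\xi=(1-\alpha)(1-\alpha+\alpha\gamma\ell)^{G-1}\in(0,1). \tag{8}$$
The factors $\xi$ are i.i.d. and independent of the destinations, and $\log\xi$ has a finite second moment. Summing a geometric series gives
$$\mathbb E\xi=\frac{\beta(1-\alpha)}{\beta(1-\alpha)+\alpha(1-\gamma)+\beta\theta}.$$
Using (4), we find that
$$\theta+\mathbb E\xi>1\iff\beta\theta(\theta-\alpha)>\alpha(1-\gamma)(1-\theta)\iff\alpha>\alpha^*.$$

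Since $V_0=\mathbf 1$, we have $\|V_k\|_\infty=\|\Phi_k\|_\infty$. The limit in the theorem therefore exists by the Furstenberg–Kesten theorem [16], and it suffices to prove exponential growth along a subsequence.

If $\theta>1$, take $n=2$. By (8), the value written in each sojourn is at least $\theta$ times the value written in the previous one. Sojourns have finite mean length, so the claim follows. From now on, let $\theta\le1$.

**Step 2: one round.** Start (8) from a table $e_y$ at the beginning of a sojourn. If the agent is at $y$, let that sojourn finish, which multiplies the table by $\xi$. The agent is now outside the support of the table.

Nothing changes until the agent moves from a state $s$ outside the support to a state $s'$ inside it, and $s'$ is then uniform on the support. If $s'$ has mass $m$, the state $s$ receives mass $\theta m$. The following sojourn replaces $m$ by $\xi m$, unless it too ends with a move into the support. Call that event a collision. Without a collision, the two sojourns perform one split of Lemma 3, and the agent is again outside the support.

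End the round when the support has $J$ states and the corresponding split is complete, or at the first collision. Let $Y$ be the total mass at that time. The probability of a collision is at most $J^2/(n-1)$. Outside this event, $Y$ agrees with a coupled copy of $Z_J$, possibly multiplied by the initial factor $\xi$.

In every case, $Y\le4^J$, and $Y$ is at least a product of $J$ copies of $\xi$. Hence $\mathbb E(\log Y)^2$ is bounded uniformly in $n$. By the Cauchy–Schwarz inequality,
$$\mathbb E\log Y\ge\mathbb E\log Z_J+\mathbb E\log\xi-C_Jn^{-1/2},$$
where $C_J$ does not depend on $n$. Using Lemma 3, fix $J$ and then $n$ so that $\mathbb E\log Y\ge1$ for every $y$ and every starting position.

**Step 3: successive rounds.** At the end of a round, use extra randomness to select a state with probability proportional to its mass. Start the next round from unit mass at that state, on the same trajectory. Let $Y_i$ and $T_i$ be the final mass and the end time of round $i$, with $T_0=0$. For $T_i\le k<T_{i+1}$, let $\widetilde V_k$ be $Y_1\cdots Y_i$ times the table of the current round.

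Resampling preserves conditional means, and the dynamics are linear. Therefore
$$\mathbb E[\widetilde V_k\,|\,\text{trajectory}]=\Phi_ke_y\le V_k.$$
Markov's inequality and the Borel–Cantelli lemma give $\mathbf 1^\top\widetilde V_k\le k^2\,\mathbf 1^\top V_k$ for all large $k$, almost surely.

Both $\log Y_i$ and $T_i-T_{i-1}$ have bounded conditional second moments. The martingale strong law thus gives $\liminf_i i^{-1}\sum_{j\le i}\log Y_j\ge1$ and $T_i=O(i)$ almost surely. Consequently, $\mathbf 1^\top V_{T_i}\ge T_i^{-2}Y_1\cdots Y_i$ grows exponentially in $T_i$. ∎

In this example, both policies have the uniform stationary distribution, and the mixing time stays bounded as $n$ grows. By grouping actions, the construction applies to any prescribed pair of action distributions whose ratio takes two values. The threshold is therefore exact for, say, a given $\varepsilon$-greedy target with uniform behavior.

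**Corollary 1.** For all $\alpha,\gamma\in(0,1)$ and $\delta>0$, there is a two-state problem with $\chi^2\le\delta$ on which Algorithm 1 diverges almost surely, although its i.i.d. version is mean-square stable.

*Proof.* Take $\sigma>1/(\alpha\gamma)$, so that $\theta>1$, and use the example with $n=2$. As $\ell\uparrow1$, we have $\chi^2\to0$, and (2) eventually holds. ∎

## 6. Finite-Time Error Analysis: Final Iteration

We now keep a second table $U$, which receives an update of $V(s)$ only when the agent next returns to $s$. Both the bootstrap and the output use $U$.

> **Algorithm 2 (TD-learning with a one-visit delay).** Set $U_{-1}=V_0$. For $k=0,1,\ldots$:
> 1. Set $U_k(s_k)=V_k(s_k)$, and $U_k(y)=U_{k-1}(y)$ for $y\ne s_k$.
> 2. Observe the next transition as in Algorithm 1.
> 3. Set $V_{k+1}(s_k)=(1-\eta_k)V_k(s_k)+\alpha\rho_k\{r_{k+1}+\gamma U_k(s_{k+1})\}$, and keep the other entries.

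We treat two forms together. The *target-weighted* form has $\eta_k=\alpha$, as in Algorithm 1, and allows every $\alpha\in(0,1)$. The *error-weighted* form has $\eta_k=\alpha\rho_k$, and for it we assume $\alpha\sigma<1$.

**Definition 1.** Let $p\in\{1,2\}$. Maxima of random quantities are taken over all possible transitions.

1. $X_k=1-\eta_k+\alpha\gamma\rho_k$ and $\kappa_p=\max_s\mathbb E[X_k^p|s_k=s]$. This extends the notation of Section 4, and $\kappa_1=1-\alpha(1-\gamma)$ in both forms.
2. $\Gamma=\max\{1,\max X_k\}$ and $K=2/(1-\max\eta_k)$.
3. $w_k=\alpha\rho_k\{r_{k+1}+\gamma V^\pi(s_{k+1})\}-\eta_kV^\pi(s_k)$ and $w_{\max}=\max|w_k|$.
4. $t_{\rm hit}$ is the largest expected hitting time between two states for the time reversal of $P^b$.
5. When $\kappa_p<1$, the decay rate is
$$\lambda_p=\frac{1-\kappa_p}{16\,\Gamma^p\,(\alpha t_{\rm hit}+1/d_{\min})}.$$

Extend the stationary trajectory to negative times. The analysis rests on the following decomposition.

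**Lemma 4.** For each $j$, let $H_j$ be a function of $s_j$ and the transitions before time $j$. Fix $k$ and $y$, and let $L$ be the last time $j\le k$, or the last time $j<k$, at which $s_j=y$.

1. Given $L=j$ and the trajectory from time $j$ onward, $H_L$ has the law of $H_j$ given $s_j=y$.
2. With the second choice of $L$, and given $s_k=y$, the segment from $L$ to $k$ has the law of an excursion from $y$ until its first return.

*Proof.* The event $\{L=j\}$ is the intersection of $\{s_j=y\}$ with an event determined by later states. The first claim is therefore the Markov property. For the second, a given excursion ends at time $k$ with probability $d(y)$ times the product of its action and transition probabilities. Conditioning on $s_k=y$ divides this by $d(y)$. ∎

**Lemma 5.** Let $\Psi_k$ be the table $U_k$ obtained with zero rewards and $V_0=U_{-1}=\mathbf 1$. If $\kappa_p<1$, then $\|\Psi_k(y)\|_{L^p}\le K(1-\lambda_p)^{k/p}$ for all $y$ and $k\ge0$.

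The proof is in Appendix C. We use the lemma as follows. Consider two runs on the same trajectory whose initial tables depend only on $s_0$ and the past. Suppose that, given $s_0$, every initial difference has $L^p$ norm at most $C$. The difference of their entries $U_k(y)$ is a combination of these initial differences. The coefficients are nonnegative, depend only on the trajectory from time $0$ onward, and sum to $\Psi_k(y)$. Conditioning on that trajectory and applying Minkowski's inequality gives
$$\|U_k(y)-U_k'(y)\|_{L^p}\le KC(1-\lambda_p)^{k/p}. \tag{9}$$

**Theorem 2.** Algorithm 2 has a stationary solution $(\bar V_k,\bar U_k)$, and
$$\mathbb E[\bar U_k(y)\,|\,s_k]=V^\pi(y)\quad\text{for all }y. \tag{10}$$
Let $p=1$, or let $p=2$ with $\kappa_2<1$. Put $\epsilon_p=\max_y\|\bar U_0(y)-V^\pi(y)\|_{L^p}$ and $C_p=\Gamma\epsilon_p+w_{\max}$. Then
$$\|U_k(y)-\bar U_k(y)\|_{L^p}\le K\big(C_p+\|V_0-V^\pi\|_\infty\big)(1-\lambda_p)^{k/p}, \tag{11}$$
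and
$$\epsilon_1\le\frac{w_{\max}}{\alpha(1-\gamma)},\qquad\epsilon_2^2\le\frac{\max_s\mathbb E[w_k^2|s_k=s]}{1-\kappa_2}. \tag{12}$$
In the error-weighted form, $\kappa_2\le\kappa_1<1$ and $\epsilon_2^2\le\alpha\sigma/(1-\gamma)^2$.

*Proof.*

**Existence.** Start the algorithm at time $-N$ with both tables equal to $V^\pi$. At time $-N$, this run differs from the run started at $-N-1$ by at most $w_{\max}$. By (9), their differences at any fixed time are summable over $N$ in $L^p$. Hence the $U$-tables converge almost surely and in $L^p$ as $N\to\infty$.

If $L$ is the last visit to $y$ before $k$, then, once $-N\le L$,
$$V_k(y)-V^\pi(y)=(1-\eta_L)(U_L-V^\pi)(y)+\alpha\gamma\rho_L(U_L-V^\pi)(s_{L+1})+w_L. \tag{13}$$
So the $V$-tables converge almost surely as well. The limit is a stationary solution that depends only on the current state and the past.

**Unbiasedness.** Let $Q_y$ be the law of $\bar V_0(y)$ given $s_0=y$. Lemma 4 has two consequences.

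- (a) Given any value of $s_k$, both $\bar U_k(y)$ and $\bar U_{k-1}(y)$ have law $Q_y$. Indeed, each equals $\bar V_L(y)$ for a last visit $L$ to $y$.
- (b) Given $s_0=y$, the updated value $\bar V_1(y)$ also has law $Q_y$. Indeed, given $s_k=y$, we have $\bar V_k(y)=\bar V_{L+1}(y)$ for the previous visit $L$. The transition at $L$ has the law of a fresh transition from $y$ and is independent of the tables at $L$.

Let $u(y)$ be the mean of $Q_y$. Taking expectations in (b) and using (a) gives
$$u=(1-\alpha)u+\alpha(R^\pi+\gamma P^\pi u).$$
Thus $u=V^\pi$, and (a) proves (10).

**Moments.** Write $\Delta=\bar U_0-V^\pi$. By (b), given $s_0=y$, the variables $\Delta(y)$ and
$$(1-\eta_0)\Delta(y)+\alpha\gamma\rho_0\Delta(s_1)+w_0$$
have the same law. Condition further on the transition at time $0$. This does not change the law of $\Delta$, whose entries have mean zero. The triangle inequality gives $\epsilon_1\le\kappa_1\epsilon_1+w_{\max}$. For $p=2$, the cross term with $w_0$ vanishes, and Minkowski's inequality gives $\epsilon_2^2\le\kappa_2\epsilon_2^2+\max_s\mathbb E[w_0^2|s_0=s]$. This proves (12).

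In the error-weighted form, $0<X_k\le1$, so $\kappa_2\le\kappa_1$. Moreover, $w_0=\alpha\rho_0\delta_0$, where $\delta_k=r_{k+1}+\gamma V^\pi(s_{k+1})-V^\pi(s_k)$. Let $v(y)$ be the variance of $Q_y$, and let $\nu(y)=\mathbb E_\pi[\delta_0^2|s_0=y]$. Convexity of the square gives
$$v\le(1-\alpha)v+\alpha\gamma^2P^\pi v+\alpha^2\sigma\nu,\qquad\text{so}\qquad v\le\alpha\sigma\sum_{j\ge0}(\gamma^2P^\pi)^j\nu .$$
Under $\pi$, the discounted return minus $V^\pi(s_0)$ is the martingale sum $\sum_j\gamma^j\delta_j$. The last series is therefore the variance of the return, which is at most $(1-\gamma)^{-2}$.

**Convergence.** By (13), (a), and Lemma 4, every entry of $\bar V_0-V^\pi$ and $\bar U_{-1}-V^\pi$ has $L^p$ norm at most $C_p$ given $s_0$. Now (9) proves (11). ∎

The case $p=1$ shows that $\mathbb EU_k\to V^\pi$ geometrically. In the target-weighted form, this holds for every $\alpha\in(0,1)$, however large the ratios are.

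For that form, the mean-square condition is exactly the i.i.d. condition (2). It cannot be relaxed: with one state, zero rewards, and $V_0=1$, we have $\mathbb E[U_k^2]=\kappa_2^k$.

## 7. Finite-Time Error Analysis: Averaged Iteration

Let $\widehat U_k=\frac1k\sum_{i=0}^{k-1}U_i$. Since (10) holds conditionally on the current state, averaging leaves no constant error term.

**Theorem 3.** For both forms of Algorithm 2, $\widehat U_k\to V^\pi$ almost surely and in $L^1$. If $\kappa_2<1$, then for all $y$ and $k\ge1$,
$$\|\widehat U_k(y)-V^\pi(y)\|_{L^2}\le\sqrt{\frac{4K\epsilon_2C_2}{\lambda_2k}}+\frac{2K(C_2+\|V_0-V^\pi\|_\infty)}{\lambda_2k}.$$

*Proof.* The sequence $\bar U_k$ is stationary, ergodic, and integrable, with mean $V^\pi$. The first claim follows from the ergodic theorem and (11) with $p=1$.

For the second claim, let $U^\circ$ be the run started at time $0$ with both tables equal to $V^\pi$. Given $s_0$, this run is independent of $\bar U_0$. By (10), $\bar U_0(y)-V^\pi(y)$ is therefore orthogonal to $U_j^\circ(y)$. Hence (9) gives, for $j\ge0$,
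$$|\operatorname{Cov}(\bar U_0(y),\bar U_j(y))|\le\epsilon_2\|\bar U_j(y)-U_j^\circ(y)\|_{L^2}\le K\epsilon_2C_2(1-\lambda_2)^{j/2}.$$
Since $\sum_{j\ge0}(1-\lambda_2)^{j/2}\le2/\lambda_2$, the stationary average has variance at most $4K\epsilon_2C_2/(\lambda_2k)$. Averaging (11) gives the remaining term. ∎

The next corollary uses a step-size that depends on neither the chain, the discount factor, nor the number of samples.

**Corollary 2.** Run the error-weighted form with $\alpha=1/(2\sigma)$, and put $N=\sigma/d_{\min}+t_{\rm hit}$. Then for all $y$ and $k\ge1$,
$$\|\widehat U_k(y)-V^\pi(y)\|_{L^2}\le25\sqrt{\frac{N}{(1-\gamma)^3k}}+\frac{950\,N}{(1-\gamma)^2k}.$$

*Proof.* Put $H=1/(1-\gamma)$. Here $\Gamma=1$, $K\le4$, $\epsilon_2\le H/\sqrt2$, $w_{\max}\le H$, $\|V_0-V^\pi\|_\infty\le2H$, and $1/\lambda_2\le32HN$. Substitute these into Theorem 3. ∎

## 8. Comparative Analysis

Table 1 lists the constant step-sizes covered by the closest results.

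**Table 1.** The symbols ∘ and × mean yes and no.

| Work | Single trajectory | Admissible constant step-size |
|---|---|---|
| [1] | × | $(0,1)$ |
| [6], [7], [9] | ∘ | Small, depending on the mixing time and the problem |
| Algorithm 1 | ∘ | $\alpha<\alpha^*$, with divergence above $\alpha^*$ |
| Algorithm 2, target-weighted | ∘ | $(0,1)$ in first moment, condition (2) in mean square |

### 8.1 Comparison with [1]

The Schur property of $A$ suffices for off-policy first-moment stability with i.i.d. observations (Lemma 1). It does not suffice along a trajectory once $\gamma\sigma>1$ (Theorem 1). Algorithm 2 recovers the step-size range of [1] in that setting, at the cost of one extra table. Its averaged error bound tends to zero, whereas the bound in [1] retains a term of order $\sqrt\alpha$.

### 8.2 Comparison with [6], [7], and [8]

The analyses in [6] and [7] cover broader classes of algorithms, but their step-size conditions become more restrictive as the chain mixes more slowly. Theorem 1 shows that first-moment and almost-sure stability of Algorithm 1 need no such dependence. The approach of [8] gives an exact spectral test for a known MDP. Theorem 1 solves the first-moment test over all MDPs and shows that almost-sure stability has the same worst-case threshold.

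### 8.3 Comparison with [9] and [10]

Extrapolation as in [9] cancels finitely many orders of the bias by combining runs with different small step-sizes. In the tabular case, (10) cancels the entire bias in one run. The constant step-size in [10] is chosen from the desired accuracy, whereas Corollary 2 uses one step-size for all accuracies. On the other hand, [10] gives high-probability guarantees with near-matching lower bounds. We do not claim that our dependence on $t_{\rm hit}$ is optimal.

### 8.4 Comparison with [12]

The work [12] reports that weighting the whole TD error performs better than weighting only the target. For $\ell=0$, the difference in stability can now be stated exactly.

The linear part of the undelayed error-weighted update is nonexpansive in $\|\cdot\|_\infty$ whenever $c:=\alpha\sigma\le2/(1+\gamma)$. This limit is sharp. Use the policies of Section 5.2 with three states, and let *move* advance around a cycle. The values found at the start of successive sojourns satisfy $v_{j+3}=(1-c)v_j+c\gamma v_{j+1}$. The characteristic polynomial has a root below $-1$ when $c>2/(1+\gamma)$.

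The two thresholds are thus $2/((1+\gamma)\sigma)$ and $(1-\gamma)/(\gamma(\sigma-1))$. For fixed $\sigma$, they differ by a factor of order $1/(1-\gamma)$ as $\gamma\to1$.

## Conclusion

We determined the universal step-size threshold of tabular TD-learning with importance-weighted targets along a trajectory. It depends only on the discount factor and the range of the ratios. Above it, temporal correlation causes almost-sure divergence even though the mean matrix is Schur and no function approximation is used. Delaying the latest update of each state by one visit restores the i.i.d. stability conditions and removes the asymptotic bias. The exact mean-square threshold of Algorithm 1 remains open, as does the exact threshold for a fixed pair of policies whose ratio takes three or more values.

## Appendix A. Proof of Lemma 2

By (4), $\theta<1$, so the claim is immediate when $f_y=0$. By homogeneity, assume $f_y=1$. For $t\in[\ell,\sigma]$ and $f\ge0$, define
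$$F(t,f)=f^q-(1-\alpha+\alpha\gamma tf)^q,\qquad\varphi_t=\frac{1-\alpha}{1-\alpha\gamma t}.$$
Then $\varphi_\ell<1\le\varphi_\sigma$, and $1-\alpha+\alpha\gamma tf=(1-\alpha\gamma t)\varphi_t+\alpha\gamma tf$. Two applications of convexity give
$$F(t,f)\ge(1-\alpha\gamma t)(f^q-\varphi_t^q)\ge q(1-\alpha)\varphi_t^{q-2}(f-\varphi_t). \tag{14}$$
Put $C=q(1-\alpha)\varphi_\sigma^{q-2}/\sigma$. At $t=\sigma$, (14) reads $F(\sigma,f)\ge C(\sigma f-\sigma\varphi_\sigma)$.

At the other endpoint, we obtain $F(\ell,f)\ge C(\ell f-\ell-\zeta)$ as follows.

- If $\ell>0$, choose $q>2$ so that $(\varphi_\sigma/\varphi_\ell)^{q-2}=\sigma/\ell$. Then (14) gives $F(\ell,f)\ge C\ell(f-\varphi_\ell)\ge C\ell(f-1)$, and we take $\zeta=0$.
- If $\ell=0$, then $F(0,f)\ge-(1-\alpha)^q$. We take $\zeta=(1-\alpha)^q/C$, which tends to zero as $q\to\infty$.

Let $\Lambda$ be the affine function with $\Lambda(\ell)=\ell+\zeta$ and $\Lambda(\sigma)=\sigma\varphi_\sigma$. Since $F$ is concave in $t$,
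$$F(t,f)\ge C\,(tf-\Lambda(t))\quad\text{for all }t\in[\ell,\sigma].$$
Moreover, $\Lambda(t)\ge t$ on this interval, so the omitted index $y$ satisfies $0\ge C(t_yf_y-\Lambda(t_y))$. Summing with weights $p_z$ gives
$$\sum_{z\ne y}p_zF(t_z,f_z)\ge C\Big(\sum_zp_zt_zf_z-\Lambda(1)\Big)\ge C\Big(\frac1\gamma-\Lambda(1)\Big).$$

Finally,
$$\Lambda(1)=1+\frac{\alpha\beta\sigma(\gamma\sigma-1)}{1-\alpha\gamma\sigma}+(1-\beta)\zeta .$$
When $\zeta=0$, (4) shows that $\Lambda(1)<1/\gamma$ is equivalent to $\alpha<\alpha^*$. When $\ell=0$, the strict inequality therefore holds for all sufficiently large $q$. Take $c=C(1/\gamma-\Lambda(1))$. ∎

## Appendix B. Proof of Lemma 3

Let $\mu=\theta+\mathbb E\xi-1>0$, and let $\mathcal F_j$ be the history up to the time when there are $j$ particles. Every mass is at most one, and $|\theta+\xi-1|\le1$. Hence
$$\mathbb E[Z_{j+1}|\mathcal F_j]=(1+\mu/j)Z_j,\qquad\operatorname{Var}(Z_{j+1}|\mathcal F_j)\le Z_j/j.$$
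Put $c_j=\prod_{i<j}(1+\mu/i)$, which has order $j^\mu$. Then $Z_j/c_j$ is a martingale of mean one, and the variances of its increments sum to at most $\sum_j1/(jc_j)<\infty$. It converges in $L^2$, so $p_0:=\mathbb P(Z_j\to\infty)>0$.

Fix a particle present at stage $j$. One of its descendants is chosen at stage $i\ge j$ with conditional probability at least $1/i$, so its family splits infinitely often. Observed at its own splitting times, this family is a scaled copy of the whole process. Therefore $\mathbb P(Z_i\to\infty|\mathcal F_j)\ge p_0$ for every $j$. Lévy's zero–one law gives $Z_j\to\infty$ almost surely.

There is a constant $C$, depending on $\theta$, such that $\log(1+u)\ge u-Cu^2$ for $u\ge\theta-1$. Let $\omega_1,\ldots,\omega_j$ be the masses divided by $Z_j$. Splitting particle $i$ multiplies the total mass by $1+(\theta+\xi-1)\omega_i$. Since $\sum_i\omega_i^2\le\max_i\omega_i\le\min\{1,1/Z_j\}$, we obtain
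$$\mathbb E\log\frac{Z_{j+1}}{Z_j}\ge\frac{\mu-C\,\mathbb E\min\{1,1/Z_j\}}{j}.$$
By dominated convergence, the right side is at least $\mu/(2j)$ for large $j$. Summing over $j$ proves the lemma. ∎

## Appendix C. Proof of Lemma 5

Write $\lambda=\lambda_p$ and $z=1/(1-\lambda)$. Since $\kappa_p\ge\kappa_1^p\ge1-2\alpha$, we have $\lambda\le1/16$ and $\lambda t_{\rm hit}\le1/8$.

**Hitting and return times.** Let $\tau_y\ge0$ be the hitting time of $y$ for the reversed chain, and let $h=\max_{s,y}\mathbb E_sz^{\tau_y}$. Apply the identity $z^m-1=\lambda\sum_{j=0}^{m-1}z^{m-j}$ and the Markov property to truncations of $\tau_y$. Removing the truncation gives
$$h\le\frac1{1-\lambda t_{\rm hit}}\le\frac87 .$$
Let $T$ be the length of an excursion from $y$. In stationarity, the time since the last visit to $y$ equals $i\ge0$ with probability $d(y)\mathbb P(T>i)$. Therefore
$$\mathbb E[z^T-1]=(z-1)\sum_{i\ge0}z^i\,\mathbb P(T>i)\le\frac{(z-1)h}{d_{\min}}.$$

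Let $\eta,\rho,X$ refer to the first transition of the excursion, and put $Y=(1-\eta+\alpha\gamma\rho h^{1/p})^p$. Then $Y\le\Gamma^ph$, and Jensen's inequality gives $Y\le X^p+X^{p-1}\alpha\gamma\rho(h-1)$. Consequently,
$$\mathbb E[z^TY]\le\kappa_p+\Gamma^p\Big[\alpha(h-1)+\frac{h^2(z-1)}{d_{\min}}\Big]\le\kappa_p+2\Gamma^p\lambda\Big(\alpha t_{\rm hit}+\frac1{d_{\min}}\Big)\le1. \tag{15}$$

**Induction.** In the zero-reward run, put $W_j=V_j(s_j)$ for $j\ge0$ and $W_j=1$ for $j<0$. Let $C=(1-\max\eta_k)^{-p}$. We claim that
$$\mathbb E[W_j^p|s_j=y]\le Cz^{-j}\quad\text{for all }j\in\mathbb Z\text{ and all }y. \tag{16}$$
This is clear for $j<0$. Each entry $\Psi_j(y')$ equals $W_L$, where $L\le j$ is the last visit to $y'$. So if (16) holds up to time $j$, Lemma 4 gives
$$\mathbb E[\Psi_j(y')^p|s_j]\le Chz^{-j}. \tag{17}$$

Assume (16) for all $j<k$, where $k\ge0$. Condition on $s_k=y$ and on the excursion ending at $k$, which starts at $L=k-T$. If $L\ge0$, then $W_k=(1-\eta_L)W_L+\alpha\gamma\rho_L\Psi_L(s_{L+1})$. By Lemma 4, (16), (17), and Minkowski's inequality, its conditional $p$-th moment is at most $Cz^{T-k}Y$. If $L<0$, then $W_k=1$, and the same bound holds because $CY\ge1$.

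Averaging over the excursion and using (15) proves (16) at time $k$. Finally, (17) and $h\le2$ give $\|\Psi_k(y)\|_{L^p}\le K(1-\lambda)^{k/p}$. ∎
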